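# A Rank-Width Dichotomy for Capacitated Assortment Optimization under the Multinomial Logit Model with Consideration Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study capacitated assortment problems in which all customer types share the multinomial logit preference weights of the products, but each type has its own consideration set and no purchase weight. A fully polynomial time approximation scheme (FPTAS) is known when the consideration sets are nested or the number of types is fixed. We determine which structures of consideration sets admit one. A structure is a zero-one matrix recording which categories of products each type considers, where a category may hold any number of products. We give an FPTAS for every class of structures with bounded rank-width. Conversely, we show that no recursively enumerable class with unbounded rank-width admits an FPTAS, unless FPT = W[1]. Thus, there is an FPTAS when the consideration sets are laminar, or when each customer combines a price cutoff with any subset of a fixed number of brands. Unless FPT = W[1], there is none when the consideration sets are intervals, or when some customers screen on price and others on quality. Our negative results use both the capacity constraint and the dependence of the no purchase weight on the type.

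## 1 Introduction

Customers rarely compare every product on offer. They first screen the products with simple rules, such as a budget or a list of acceptable brands, and then choose among those that remain; see Gilbride and Allenby (2004). Screening makes a choice model more realistic, but it can make assortment decisions intractable. Feldman and Topaloglu (2018) exhibit both extremes under the multinomial logit model. With nested consideration sets, they give a fully polynomial time approximation scheme (FPTAS). With arbitrary consideration sets, they show that even an approximation factor of $O(n^{1-\epsilon})$ is NP-hard to attain for $n$ products. They close by asking about other structures of consideration sets.

In this paper, we settle the existence of an FPTAS for all structures at once. We work with the general form of their model. Each product has a revenue, a preference weight and a space consumption. Each customer type has a consideration set and a no purchase weight. The firm maximizes its expected revenue subject to a limit on the total space.

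**Main Contributions.** We show that one parameter decides whether there is an FPTAS. This parameter is the rank-width of the matrix that records which types consider which categories of products. If the rank-width is bounded over a class of matrices, then we give an FPTAS for the class. Nested consideration sets have rank-width at most one. Our main result is the converse. If the rank-width is unbounded over a recursively enumerable class, then an FPTAS for the class implies FPT = W[1]. The class need not contain any particular pattern, and we cannot choose its matrices. To our knowledge, this is the first exact characterization of the consideration set structures that admit an FPTAS.

The converse faces three obstacles. First, we cannot remove a product from one consideration set while keeping it in another, so we cannot carve a convenient graph out of a dense matrix. We use the grid theorem for binary matroids instead. Second, this theorem describes the matrix modulo two, whereas preference weights add up over the rationals. Its grid gives us linear equations whose rational coefficients we do not control. We use Ramsey's theorem to find several systems of equations that are algebraically indistinguishable, and we cancel them against each other. Third, a customer type responds to the offered weight only through a fixed smooth function. We use a second Ramsey argument to find products that let us impose arbitrary constraints on this weight.

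**Screening Rules.** The boundary separates rules that look similar. Suppose that there is a fixed number of brands. If each customer accepts an arbitrary subset of the brands and has one budget, then there is an FPTAS. If she has a separate budget for each of two brands, then there is none, unless FPT = W[1]. Likewise, cutoffs on price alone or on quality alone give nested sets, but a population that mixes the two kinds of customers is on the hard side. Interval consideration sets are on the hard side as well. These negative results concern the capacitated problem with type-dependent no purchase weights, and they do not exclude schemes whose running time is exponential in $1/\epsilon$.

**Literature Review.** The closest work is Feldman and Topaloglu (2018). Besides the results above, they give an $O(\log n)$-approximation for uncapacitated problems with interval consideration sets, building on Aouad et al. (2019). Désir et al. (2022) give an FPTAS for capacitated problems under a mixture of a fixed number of multinomial logit models. Aouad et al. (2021) identify tractable consideration set structures for ranking-based choice models. Strauss and Talluri (2017) study tractable overlap structures in network revenue management. Akchen et al. (2026) give an approximation scheme for a model in which consideration sets arise from substitution among a bounded number of nearby sizes. These papers give sufficient conditions for tractability, or show hardness for particular models.

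Our theorem is in the spirit of Grohe (2007), who characterizes tractable classes of constraint satisfaction problems of bounded arity by treewidth. Rank-width is due to Oum and Seymour (2006), and it is bounded exactly when clique-width is. Cunningham and Geelen (2007) solve nonnegative integer programs of bounded branch-width in pseudo-polynomial time, and Fomin et al. (2016) give lower bounds by using matrices of their own design. We use the grid theorem of Geelen et al. (2007), which Courcelle and Oum (2007) also apply to bipartite graphs of large rank-width. Our encoding of cliques uses the grid tiling idea of Marx (2007). It also borrows from interference alignment the use of sets of polynomials that grow slowly under multiplication; see Cadambe and Jafar (2008) and Motahari et al. (2014).

**Organization.** In Section 2, we formulate the problem and state the dichotomy. In Section 3, we give the FPTAS. In Section 4, we find a linear system, called a hub, in every structure of large rank-width. In Section 5, we encode the clique problem in a hub. In Section 6, we complete the reduction to the assortment problem. In Section 7, we conclude.

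## 2 Assortment Problem and Computational Complexity

There are $n$ products and $m$ customer types. Product $j$ has revenue $r_j>0$, preference weight $v_j>0$ and space consumption $c_j\ge 0$. Type $k$ has arrival probability $\lambda_k$, consideration set $N_k$ and no purchase weight $v_{0k}>0$. Letting $x_j=1$ if product $j$ is offered and $C$ be the space limit, we want to solve

$$z^*=\max_{x\in\{0,1\}^n:\ \sum_j c_jx_j\le C}\ \mathrm{Rev}(x),\qquad \mathrm{Rev}(x)=\sum_{k=1}^m\lambda_k\,\frac{\sum_{j\in N_k}r_jv_jx_j}{v_{0k}+\sum_{j\in N_k}v_jx_j}.\tag{1}$$

The data are rational, and $|I|$ denotes their encoding length. Scaling all $\lambda_k$ has no effect on approximation, so we do not require them to sum to one. An FPTAS returns a feasible $x$ with $\mathrm{Rev}(x)\ge(1-\epsilon)z^*$ in time polynomial in $|I|$ and $1/\epsilon$.

A *structure* is a zero-one matrix $A$. An instance *has structure* $A$ if we can assign each type to a row and each product to a column so that a type considers a product exactly when the corresponding entry is one. A row or column may be used any number of times, including zero. Thus, a column is a category of products that customers do not distinguish when screening. An FPTAS for a class $\mathcal A$ of structures must handle every instance that has a structure in $\mathcal A$.

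We call the rows and columns of $A$ its *elements*. Given a set $X$ of elements, consider the submatrix with rows in $X$ and columns outside $X$, and the submatrix with rows outside $X$ and columns in $X$. The *cut-rank* of $X$ is the sum of their ranks over $\mathbb F_2$. The *width* of a rooted binary tree whose leaves are the elements is the largest cut-rank of the set of leaves below a node. The *rank-width* $\mathrm{rw}(A)$ is the smallest width of such a tree. This is the usual rank-width of the bipartite graph of $A$.

**Computational Complexity.** The $q$-clique problem asks whether a graph with $\nu$ vertices has $q$ pairwise adjacent vertices. The standard assumption FPT ≠ W[1] says that no algorithm solves it in time $f(q)\,\nu^{O(1)}$ for a computable function $f$; see Downey and Fellows (2013). The next theorem is our main result.

**Theorem 1** *Let $\mathcal A$ be a class of structures.*

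(a) *If $\mathcal A$ has bounded rank-width, then problem (1) has an FPTAS for $\mathcal A$.*

(b) *If $\mathcal A$ has unbounded rank-width and problem (1) has an FPTAS for $\mathcal A$, then there is a constant $c$ such that the $q$-clique problem is solvable in time $O(\nu^c)$ for every fixed $q$. If $\mathcal A$ is also recursively enumerable, then FPT = W[1].*

In the next corollary, we apply the theorem to common screening rules. We defer the proof to Appendix A.

**Corollary 2** (a) *Problem (1) has an FPTAS when any two consideration sets are disjoint or nested. It also has one when there is a fixed number of brands and each type considers the products that meet its price cutoff and belong to its subset of the brands.*

(b) *Unless FPT = W[1], problem (1) has no FPTAS in any of the following cases: the consideration sets are intervals; there are two brands and each type has a separate price cutoff for each; each type applies a cutoff to one of two attributes.*

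## 3 Fully Polynomial Time Approximation Scheme

In this section, we prove part (a) of Theorem 1. We carry the rounded numerators and denominators of Feldman and Topaloglu (2018) over a tree. As is usual for such trees, a state records both what happens below a node and what is assumed about the rest; see Bui-Xuan et al. (2011).

Consider the matrix with one row per type and one column per product. Deleting an element does not increase the rank-width, and duplicating one does not increase it beyond $\max\{\mathrm{rw}(A),1\}$. So, this matrix has bounded rank-width. For any fixed bound $w_0$ on the rank-width, Oum and Seymour (2006) find a tree of width at most $3w_0+1$ in polynomial time. It is therefore enough to prove the next theorem.

**Theorem 3** *Given a tree of width $w$ on the products and types, we can find a feasible $x$ with $\mathrm{Rev}(x)\ge(1-\epsilon)z^*$ in time $(|I|/\epsilon)^{O(2^w)}$.*

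*Proof.* Fix a node $u$. Two products below $u$ are in the same *product class* if the same types outside $u$ consider them. Two types below $u$ are in the same *type class* if they consider the same products outside $u$. There are at most $2^w$ classes of each kind, and each class is contained in a class of the parent. If $\beta$ is a type class of $u$ and $\alpha$ is a product class of its sibling, then either every type in $\beta$ considers every product in $\alpha$, or no type in $\beta$ considers any.

Let $h=n+m$ and $\rho=\epsilon/(5h)$. In this proof, $\lfloor\cdot\rfloor$ and $\lceil\cdot\rceil$ round to the set $\{0\}\cup\{(1+\rho)^i:i\in\mathbb Z\}$. Given $x$, we label the nodes in three passes.

First, we label the product classes from the leaves up. At the leaf of product $j$, the labels are $P=\lfloor r_jv_jx_j\rfloor$ and $S=\lceil v_jx_j\rceil$. At an internal node $u$, we set

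$$P_u(\alpha)=\Big\lfloor\sum P_{u'}(\alpha')\Big\rfloor,\qquad S_u(\alpha)=\Big\lceil\sum S_{u'}(\alpha')\Big\rceil,$$

where the sums are over the children $u'$ and their product classes $\alpha'\subseteq\alpha$.

Second, we label the type classes from the root down, starting with zeros. If $u$ has parent $u^+$ and sibling $u'$, and $\beta^+$ is the class of $u^+$ containing $\beta$, then

$$\bar P_u(\beta)=\Big\lfloor\bar P_{u^+}(\beta^+)+\sum P_{u'}(\alpha)\Big\rfloor,\qquad \bar S_u(\beta)=\Big\lceil\bar S_{u^+}(\beta^+)+\sum S_{u'}(\alpha)\Big\rceil,$$

where the sums are over the product classes $\alpha$ of $u'$ that $\beta$ considers.

Third, we set $R_u=0$ at a product leaf and $R_u=\lfloor\lambda_k\bar P_u/(v_{0k}+\bar S_u)\rfloor$ at the leaf of type $k$. At a node with children $u'$ and $u''$, we set $R_u=\lfloor R_{u'}+R_{u''}\rfloor$.

Each product in $N_k$ contributes exactly once to the labels of the leaf of type $k$, after at most $2h$ roundings. The third pass adds at most $h$ roundings. Therefore,

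$$\mathrm{Rev}(x)\ \ge\ R_{\rm root}\ \ge\ (1+\rho)^{-5h}\,\mathrm{Rev}(x)\ \ge\ (1-\epsilon)\,\mathrm{Rev}(x).$$

It remains to maximize $R_{\rm root}$. The *state* of a node is the list of its at most $4\cdot2^w+1$ labels. Nonzero labels lie between $2^{-O(|I|)}$ and $2^{O(|I|)}$, so each label has $O(h|I|/\epsilon)$ possible values. Let $V_u(\sigma)$ be the smallest space used below $u$, over all offer decisions and labels that satisfy the equations within this subtree and give $u$ the state $\sigma$. These values are immediate at the leaves. At an internal node,

$$V_u(\sigma)=\min\big\{V_{u'}(\sigma')+V_{u''}(\sigma'')\big\},$$

where the minimum is over the pairs of states that satisfy the equations linking $u$ to its children. Among the root states with $\bar P=\bar S=0$ and value at most $C$, we pick one with the largest $R_{\rm root}$ and trace back $x$. Since the equations determine all labels from $x$, this solution maximizes $R_{\rm root}$ over the feasible assortments. Enumerating triples of states gives the running time. □

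## 4 Finding a Hub

To prove part (b) of Theorem 1, we follow three steps. First, we show that the equations $z=Ay$ contain a hub whenever $A$ has large rank-width. Second, we encode the clique problem by restricting each variable of a hub to a list of integers. Third, we enforce these lists through the assortment problem. In this section, we take the first step.

A *code* on a finite set $E$ is a subspace $L$ of $\mathbb Q^E$ or $\mathbb F_2^E$, and its vectors are *words*. For disjoint $U,Z\subseteq E$, the *minor on $U$ that fixes $Z$* is

$$L(U,Z)=\{\zeta|_U:\ \zeta\in L,\ \zeta|_Z=0\}.$$

The other coordinates are *ignored*. A minor of a minor is a minor. The *reduction* $\bar L$ of a rational code $L$ is the set of its integer words modulo two. An integer word that is zero modulo two is twice an integer word, so $\bar L$ and $L$ have the same dimension.

We associate with $A$ the rational code $L_A=\{(y,Ay)\}$ on its elements. Its reduction consists of the words $(y,Ay)$ over $\mathbb F_2$. The *cut space* $\mathrm{Cut}(\Gamma)$ of a graph $\Gamma$ is the binary code on its edges with words $(\pi_a+\pi_b)_{ab}$, where $\pi$ ranges over all assignments of elements of $\mathbb F_2$ to the vertices.

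We use the following published result. Geelen et al. (2007, Theorem 1.1) show that, for each grid $\Gamma$, every binary matroid of sufficiently large branch-width has the cycle matroid of $\Gamma$ as a minor. Oum (2005) shows that the binary matroid represented by $[\,\mathrm{Id}\mid A^\top]$ has branch-width $\mathrm{rw}(A)+1$. The row space of this representation is $\bar L_A$, and a binary matroid determines its row space. Thus, we have the following.

**Grid Theorem.** *For every grid $\Gamma$, there is $w$ such that if $\mathrm{rw}(A)\ge w$, then $\bar L_A$ has a minor equal to $\mathrm{Cut}(\Gamma)$, after renaming the coordinates.*

In the next lemma, we lift binary minors to the rationals.

**Lemma 4** *Let $L$ be a rational code. Every minor $\bar L(U,Z)$ is the reduction of a minor $L(U,Z')$. If $\bar L$ takes all possible values on a set $Z_0\subseteq Z$, then we can choose $Z'\supseteq Z_0$.*

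*Proof.* We remove one coordinate $e$ at a time. If some word of $\bar L$ is nonzero at $e$, then fixing $e$ lowers both dimensions by one. The reduction of the new rational code is contained in the new binary code, so the two are equal. If the unit vector at $e$ is not in $\bar L$, then it is not in $L$, and ignoring $e$ preserves both dimensions. The new binary code is contained in the reduction of the new rational code, so the two are again equal. If one of these two conditions fails, then the other holds, and fixing and ignoring $e$ have the same effect on $\bar L$. So, we can always reproduce the binary operation. For the last claim, we remove the coordinates in $Z_0$ first, and the first condition holds for each of them. □

The next lemma lets us decide which edges of a large grid carry a smaller grid. The lemma after it finds a pattern in any long sequence of rows. It is a variant of a standard Ramsey property of zero-one matrices; see Ding et al. (1996). We defer both proofs to Appendix B.

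**Lemma 5** *For every grid $\Gamma_0$ and integer $T$, there is a grid $\Gamma$ with $T$ vertex-disjoint marked edges with the following property. For every set $U$ of marked edges with $|U|=|E(\Gamma_0)|$, some minor of $\mathrm{Cut}(\Gamma)$ on $U$ fixes all other marked edges and equals $\mathrm{Cut}(\Gamma_0)$, after renaming the coordinates.*

**Lemma 6** *For every $\ell\ge3$, each sufficiently long sequence of rows of a zero-one matrix has a subsequence of length $\ell$ on which one of the following holds: the columns include all unit vectors; the columns include the complements of all unit vectors; every column is monotone. The required length depends only on $\ell$.*

For $t\ge s$, we say that a rational code is an *$(s,t)$-hub* if it has disjoint sets of coordinates $X$ and $Y$, with $|X|=s$ and $|Y|=t$, that satisfy the following condition. For every $Y'\subseteq Y$ with $|Y'|=s$, some minor on $X\cup Y'$ has the form $\{(x,H_{Y'}x):x\in\mathbb Q^s\}$ for an invertible matrix $H_{Y'}$. In the next proposition, we find a hub whose coordinates occupy a convenient position in $A$.

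**Proposition 7** *For all $t\ge s\ge1$, there is $w$ such that if $\mathrm{rw}(A)\ge w$, then some minor $L=L_A(U,Z)$ is an $(s,t)$-hub with no identically zero coordinate, and one of the following holds.*

1. *The set $U$ consists of columns.*
2. *The set $U$ consists of rows. For each $e\in U$, some column $j_e$ has a one in row $e$ and zeros in the other rows of $U$.*
3. *The set $U$ consists of rows, and there is a row $f\in Z$. For each $e\in U$, some column $j_e$ has a zero in row $e$ and ones in the other rows of $U\cup\{f\}$.*
4. *The set $U$ consists of rows $e_1,\dots,e_u$, and there are rows $f_0,\dots,f_u\in Z$ such that every column is monotone along $f_0,e_1,f_1,\dots,e_u,f_u$.*

*Proof.* Let $\Gamma_0$ be the grid on $\{0,\dots,s\}\times\{0,\dots,t\}$, and let $u$ be its number of edges. We take $\Gamma$ from Lemma 5 with $T$ large, and we take $w$ from the Grid Theorem. The marked edges are then elements of $A$. For large $T$, they include either $2u+1$ columns, or a sequence of $2u+1$ rows as in Lemma 6. Let $U$ consist of the members in even positions.

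By Lemma 5, $\mathrm{Cut}(\Gamma_0)$ is a minor of $\bar L_A$ on $U$ that fixes the other marked edges. These edges are vertex-disjoint, so $\bar L_A$ takes all possible values on them. By Lemma 4, there is a minor $L=L_A(U,Z)$ with reduction $\mathrm{Cut}(\Gamma_0)$ such that $Z$ contains the other marked edges. Thus, one of the four cases holds, and no coordinate of $L$ is identically zero.

It remains to show that $L$ is a hub. Let $X$ consist of the edges from $(0,i-1)$ to $(0,i)$ for $i=1,\dots,s$. Let $Y$ consist of the edges from $(s,b-1)$ to $(s,b)$ for $b=1,\dots,t$. Suppose that $Y'$ corresponds to $b_1<\dots<b_s$. For $i=1,\dots,s$, set $h_i(a)=i$ if $a\le s-i$ and $h_i(a)=b_i$ otherwise. Also, set $h_0(a)=0$ and $h_{s+1}(a)=t+1$. These numbers are strictly increasing in $i$, and at most one of them changes from $a$ to $a+1$. So, each of the bands

$$B_i=\{(a,b):h_i(a)\le b<h_{i+1}(a)\},\qquad i=0,\dots,s,$$

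is connected. The $i$th edges of $X$ and of $Y'$ both join $B_{i-1}$ to $B_i$. Fixing all edges within the bands therefore gives the binary minor $\{(x,x):x\in\mathbb F_2^s\}$ on $X\cup Y'$. By Lemma 4, it is the reduction of a minor of $L$. This rational minor has dimension $s$, and it has an integer basis whose two halves both have odd determinant. So, it has the required form. □

## 5 Encoding Cliques in a Hub

In the *list problem* for a rational code $L$ on $U$, we are given a finite set $T_e\subseteq\mathbb Z$ for each $e\in U$. We ask whether some word $\zeta\in L$ has $\zeta_e\in T_e$ for all $e$. From now on, $A$, $L$ and $q$ are fixed. The constants in $O(\cdot)$ may depend on them, but the exponents may not. We assume that the input is larger than a constant, since smaller inputs can be solved by enumeration.

A hub transmits $s$ numbers at once, but it mixes them through a matrix that we do not control. If two sets $Y'$ and $Y''$ had the same matrix, then sending the same vector from $X$ to both would force their values to agree, whatever the matrix. The matrices need not be equal. However, we can arrange that they satisfy the same polynomial identities up to a given complexity, and the next proposition shows that this is enough.

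**Proposition 8** *Let $q\ge2$ and $s=q^2$. There is $t$ such that, for every $(s,t)$-hub $L$, the $q$-clique problem reduces to the list problem for $L$ with integers of magnitude $O(\nu^{35})$. The running time is polynomial in $\nu$, with an absolute exponent.*

*Proof.* We proceed in five steps.

*Step 1. Three equivalent matrices.* Take indeterminates $\xi_{ij}$ and $\xi'_{ij}$ for $i,j=1,\dots,s$. Let $\mathcal P_0=\{0,1\}$. Let $\mathcal P_{a+1}$ consist of the sums of $s$ terms, each of which is a member of $\mathcal P_a$, possibly multiplied by one indeterminate. Then $\mathcal P_a\subseteq\mathcal P_{a+1}$. A member of $\mathcal P_a$ has degree at most $a$ and coefficients in $\{0,\dots,s^a\}$, so

$$\log_2|\mathcal P_a|\le(a+1)^{2s^2}\log_2(s^a+1).$$

Hence, we can choose $b$, depending only on $s$, with $\log_2|\mathcal P_{2b}|<2^b$.

Order $X$ and $Y$, and fix one minor for each $Y'$. We evaluate polynomials by substituting $\xi=H_{Y'}$ and $\xi'=H_{Y'}^{-1}$. Having the same value is an equivalence relation on $\mathcal P_{2b}$, and we color $Y'$ by this relation. The number of colors depends only on $s$. By Ramsey's theorem, for a suitable $t$ there are $y_1<\dots<y_{s+q}$ in $Y$ all of whose $s$-element subsets have the same color. For $\delta\in\{0,1,q\}$, let $H_\delta$ be the matrix of $\{y_{1+\delta},\dots,y_{s+\delta}\}$, and let $Z_\delta$ be the set fixed by its minor.

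Let $F_a$ be the set of equivalence classes that meet $\mathcal P_a$. We have $|F_0|=2$ and $|F_{2b}|<2^{2^b}$. So, there is an even $a\le2b-2$ with $|F_{a+2}|\le|F_a|^2$. We fix this $a$ and let $\ell$ be the smallest integer with $|F_a|^\ell\ge\nu$. Then $\ell=O(\log\nu)$ and $|F_{a+2}|^\ell=O(\nu^2)$. We identify the vertices of the graph with pairwise inequivalent members of $\mathcal P_a^\ell$, where equivalence is coordinatewise.

*Step 2. Hashing.* Take a prime $p$ between $\nu^5$ and $2\nu^5$. For large $\nu$, it divides no denominator in the matrices $H_\delta^{\pm1}$. It also divides no numerator of a nonzero difference between two values of members of $\mathcal P_{a+2}$. For $f\in\mathcal P_{a+2}^\ell$, let

$$\phi_\delta(f)=\sum_{d=1}^\ell\theta^d\,f_d(H_\delta,H_\delta^{-1})\pmod p.$$

Two inequivalent vectors collide for at most $\ell$ residues $\theta$. Over all pairs of classes and all three values of $\delta$, this excludes $O(\ell\nu^4)<p$ residues. So, by enumeration, we can find $\theta$ such that, for each $\delta$, we have $\phi_\delta(f)=\phi_\delta(g)$ if and only if $f$ and $g$ are equivalent.

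*Step 3. Conditions on four words.* We view $1,\dots,s$ as the cells of a $q\times q$ table, numbered row by row. A pair of vertices is *admissible* for a diagonal cell if the two are equal, and for any other cell if they are adjacent. A cell $i$ outside the first column has the *$1$-predecessor* $i-1$. A cell $i$ outside the first row has the *$q$-predecessor* $i-q$. The graph has a $q$-clique if and only if we can give each cell an admissible pair $(\alpha_i^1,\alpha_i^q)$ such that

$$\alpha_i^\delta=\alpha_{i-\delta}^\delta\quad\text{whenever $i$ has a $\delta$-predecessor.}\tag{2}$$

Indeed, (2) assigns one vertex to each row and one to each column. The diagonal cells identify the two assignments, and the other cells check adjacency.

Write $X=\{x_1,\dots,x_s\}$. We seek words $\zeta^\delta,\eta^\delta\in L$, for $\delta\in\{1,q\}$, that satisfy the following conditions. Here, $\kappa$ is a large constant and congruences are modulo $p$.

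(C1) All entries are integers of magnitude at most $\kappa p$. The word $\zeta^\delta$ vanishes on $Z_0$, and $\eta^\delta$ vanishes on $Z_\delta$.

(C2) For each $j$ and $\delta$, there is $f_j^\delta\in\mathcal P_{a+1}^\ell$ with $\zeta^\delta(x_j)\equiv\phi_0(f_j^\delta)$ and $\eta^\delta(x_j)\equiv\phi_\delta(f_j^\delta)$.

(C3) For each cell $i$, there is an admissible pair $(\alpha_i^1,\alpha_i^q)$ such that $\zeta^\delta(y_i)\equiv\phi_0(\alpha_i^\delta)$ for both $\delta$, and $\eta^\delta(y_i)\equiv\phi_\delta(\alpha_i^\delta)$ whenever $i$ has a $\delta$-predecessor.

*Step 4. Correctness.* Suppose that such words exist. Fix $\delta$ and let $g_i=\sum_j\xi_{ij}f_j^\delta\in\mathcal P_{a+2}^\ell$. By (C1), the two words satisfy the equations given by $H_0$ and $H_\delta$, respectively. By (C2), we get

$$\zeta^\delta(y_i)\equiv\phi_0(g_i),\qquad\eta^\delta(y_{i+\delta})\equiv\phi_\delta(g_i).$$

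If cell $i+\delta$ has a $\delta$-predecessor, then (C3) and Step 2 show that $\alpha_i^\delta$ and $\alpha_{i+\delta}^\delta$ are both equivalent to $g_i$. So, (2) holds.

Conversely, suppose that admissible pairs satisfy (2). Let $f_j^\delta=\sum_i\xi'_{ji}\alpha_i^\delta\in\mathcal P_{a+1}^\ell$. For each of the three minors, fix a linear map that extends a vector on $X$ to a word of $L$ vanishing on the fixed set. Let $\Delta$ be a common denominator of these maps. It is coprime to $p$ for large $\nu$. On $X$, we choose multiples of $\Delta$ in $[0,\Delta p)$ with the residues in (C2), and we extend them. The resulting words satisfy (C1) and (C2). Since each matrix cancels its inverse, we have $\zeta^\delta(y_i)\equiv\phi_0(\alpha_i^\delta)$ and $\eta^\delta(y_{i+\delta})\equiv\phi_\delta(\alpha_i^\delta)$. Together with (2), this gives (C3).

*Step 5. Packing.* Each condition involves the four words at a single coordinate. Let $T_e$ be the set of numbers

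$$\zeta_e^1+p^2\eta_e^1+p^4\zeta_e^q+p^6\eta_e^q$$

over all quadruples allowed at coordinate $e$. We can list these by enumeration, and they have magnitude $O(p^7)=O(\nu^{35})$. Fix integer linear forms whose common kernel is $L$. On a vector with entries of magnitude at most $\kappa p$, each form has magnitude below $p^2$. So, the packed vector is in $L$ if and only if all four vectors are. □

## 6 Reduction to the Assortment Problem

In this section, we solve the list problem by using an approximation scheme for problem (1). We assume that $A$ has no zero row or column, since deleting these does not change the rank-width.

We pass through the following *selection problem*. There is a constant number of groups. Each group is attached to a column of $A$, and every column has at least one group. A group is a nonempty list of options, each of which is a triple $(\sigma,\pi,g)$ of integers. We select one option from each group. Let $S_k$ and $P_k$ be the sums of the selected $\sigma$ and $\pi$ over the groups whose column has a one in row $k$. Given integers $\omega_k\ge0$ and $a_k\in\{1,2\}$, we minimize

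$$\Psi=\sum_{\text{selected options}}g+\sum_k\omega_k\,S_k\,(P_k-a_kS_k).\tag{3}$$

The problem has *size* $M$ if the number of options and the magnitudes of all data are at most $M$.

The next lemma shows that (3) is the second-order part of the expected revenue. The space consumptions cancel the first-order part and force one selection per group, whereas the no purchase weights set the coefficients $a_k$. We defer the proof to Appendix C.

**Lemma 9** *We can compute the optimal value of a selection problem of size $M$ by solving $O(M^{12})$ instances of problem (1) with structure $A$ and encoding length $O(M\log M)$, each with $\epsilon=M^{-17}$. The remaining work is polynomial in $M$, with an absolute exponent.*

In the next lemma, we use the four cases of Proposition 7 to enforce the lists.

**Lemma 10** *Let $L=L_A(U,Z)$ be as in Proposition 7. A list problem for $L$ with integers of magnitude at most $M$ reduces to $O(M)$ selection problems on $A$. Their size and the running time are polynomial in $M$, with absolute exponents.*

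*Proof.* We may assume that the lists are nonempty. Fix a linear map that extends words of $L$ to words of $L_A$ vanishing on $Z$. We multiply the lists by a common denominator of this map, and we enlarge $M$ by a constant factor. The answer is then yes if and only if there is an integer vector $y$, with entries of magnitude at most $M$, such that $(y,Ay)$ vanishes on $Z$ and obeys the lists on $U$.

Write $z=Ay$ and $K=M^3$. Each column $j$ gets a *main group* with one option for each allowed value of $y_j$. The allowed values are zero if $j\in Z$, the members of $T_j$ if $j\in U$, and all integers in $[-M,M]$ otherwise. Unless stated otherwise, $a_k=1$ for all rows, $\omega_k=1$ for the rows in $Z$, and $\omega_k=0$ for the others. We may subtract constants from $S_k$ and $P_k$ in (3), because doing so changes $\Psi$ by an affine function of the selected options, which we can absorb into the values $g$.

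*Case 1.* The main options are $(y_j,2y_j,0)$. Then $\Psi$ is the sum of $z_k^2$ over the rows in $Z$. The answer is yes if and only if $\min\Psi=0$.

*Case 2.* The main options are $(Ky_j,(2K+1)y_j,0)$. For each $e\in U$, we set $\omega_e=1$ and $a_e=2$. We also attach to column $j_e$ a group with options $(0,-2\tau_e,K\tau_e^2)$ for $\tau_e\in T_e$. Row $e$ and this group together contribute

$$Kz_e(z_e-2\tau_e)+K\tau_e^2=K(z_e-\tau_e)^2.$$

A row $k\in Z$ contributes $Kz_k((K+1)z_k+O(M))$, which is zero if $z_k=0$ and positive otherwise. Again, the answer is yes if and only if $\min\Psi=0$.

*Case 3.* We use the main options and the values $\omega_e$ and $a_e$ of Case 2. The group attached to $j_e$ now has options $(\tau_e,4\tau_e,K\tau_e^2)$. We set $\omega_f=K^2$. We build one problem for each integer $\theta$ with $|\theta|\le|U|M$, subtracting $\theta$ from $S_k$ and $4\theta$ from $P_k$ for $k\in U\cup\{f\}$.

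Let $\eta=\sum_e\tau_e-\theta$. Row $e\in U$ and its group contribute

$$(Kz_e+\eta-\tau_e)(z_e+2\eta-2\tau_e)+K\tau_e^2=K(z_e-\tau_e)^2+2K\eta z_e+O(M^2).$$

Row $f$ contributes $K^2(Kz_f+\eta)((K+1)z_f+3\eta)$. This is zero if $z_f=\eta=0$ and at least $K^2$ otherwise. Any other row $k\in Z$ contributes $O(M^2)$ if $z_k=0$ and at least $K^2/2$ otherwise.

So, if $\eta\ne0$ or $z_k\neq0$ for a row in $Z$, then $\Psi\ge K^2/2-O(KM^2)>K/2$. Otherwise, $\Psi=K\sum_e(z_e-\tau_e)^2+O(M^2)$. Hence, the answer is yes if and only if $\min\Psi<K/2$ for some $\theta$.

*Case 4.* For $b=1,\dots,u$, let $J_b$ be the set of columns in which rows $f_{b-1}$ and $f_b$ differ. Let $J'_b$ be the set in which rows $f_{b-1}$ and $e_b$ differ. By monotonicity, the sets $J_b$ are disjoint and $J'_b\subseteq J_b$. The set $J'_b$ is nonempty, because $f_{b-1}\in Z$ while coordinate $e_b$ of $L$ is not identically zero. Pick $j_b\in J'_b$.

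All options have the form $(\sigma,2\sigma,0)$. In the main groups, $\sigma=(K+1)y_j$ if $j\in\bigcup_bJ'_b$, and $\sigma=Ky_j$ otherwise. We attach to column $j_b$ a group with $\sigma=(A[f_{b-1},j_b]-A[f_b,j_b])\,\tau_b$ for $\tau_b\in T_{e_b}$. Then $S_k=Kz_k+z'_k$, where $|z'_k|\le\kappa M$ for a constant $\kappa$, and

$$z'_{f_b}-z'_{f_{b-1}}=z_{e_b}-z_{f_{b-1}}-\tau_b.\tag{4}$$

We build one problem for each integer $\theta$ with $|\theta|\le\kappa M$. In each row $f_b$, we set $\omega_{f_b}=K$ and subtract $\theta$ from $S_{f_b}$ and $2\theta$ from $P_{f_b}$. Thus,

$$\Psi=K\sum_{b=0}^u(Kz_{f_b}+z'_{f_b}-\theta)^2+\sum_{\text{other rows }k\in Z}(Kz_k+z'_k)^2.$$

If the answer is yes, then we take $\tau_b=z_{e_b}$. By (4), all $z'_{f_b}$ are equal, and choosing $\theta$ as their common value gives $\Psi=O(M^2)$. Conversely, if $\Psi<K/2$, then $z_k=0$ for all rows in $Z$ and $z'_{f_b}=\theta$ for all $b$. By (4), we get $z_{e_b}=\tau_b\in T_{e_b}$. Hence, the answer is yes if and only if $\min\Psi<K/2$ for some $\theta$. □

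In the next theorem, we put the three steps together. It applies to each individual structure and uses no complexity assumption.

**Theorem 11** *There is an absolute constant $c_0$ such that, for every $q\ge2$, there is $w$ with the following property. Suppose that $\mathrm{rw}(A)\ge w$ and that problem (1) with structure $A$ can be approximated within $1-\epsilon$ in time $O((|I|/\epsilon)^c)$, where $c\ge1$. Then the $q$-clique problem is solvable in time $O(\nu^{c_0c})$.*

*Proof.* We take $s$ and $t$ from Proposition 8 and $w$ from Proposition 7. Proposition 8 turns the graph into a list problem for the hub in $L_A$. Lemma 10 turns this into selection problems, and Lemma 9 solves them with the approximation scheme. All exponents in these reductions are absolute. □

*Proof of part (b) of Theorem 1.* An FPTAS for $\mathcal A$ has one exponent $c$ for all structures in $\mathcal A$. For each $q$, the class contains a structure to which Theorem 11 applies, which gives the first claim.

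Now suppose that $\mathcal A$ is recursively enumerable. Given $q$, we compute $s$ and $t$. We enumerate $\mathcal A$ and search each matrix exhaustively for the sets $U$ and $Z$ of Proposition 7. This search terminates because the rank-width is unbounded. All constants and size thresholds in the reductions are computable from the objects found. So, a single algorithm solves the $q$-clique problem in time $f(q)\,\nu^{c_0c}$ for a computable $f$, and FPT = W[1]. □

## 7 Conclusions and Future Research

Assuming FPT ≠ W[1], bounded rank-width is necessary and sufficient for a recursively enumerable class of structures to admit an FPTAS for problem (1). The sufficiency also covers the uncapacitated problem and the problem with a common no purchase weight. Our proof of necessity covers neither, and classifying these special cases is one research direction. A second direction is to classify the structures that admit a polynomial time approximation scheme with arbitrary dependence on $\epsilon$. Lastly, the exponent in Theorem 3 is exponential in the rank-width, whereas the lower bound implied by Theorem 11 grows very slowly. It would be interesting to find the right rate.

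## A Appendix: Proof of Corollary 2

Suppose that any two consideration sets are disjoint or nested. We build a tree along the inclusion order. For each set, we merge, two at a time, the trees of its maximal proper subsets and the leaves of its remaining products. We then attach, one at a time, the types with this consideration set. We finish by merging what remains. The types below an internal node consider no product outside it, and every other type considers all or none of the products below it. So, the width is at most one.

Now suppose that there are $b$ brands. We list the products by increasing price and insert each type right after the last product that meets its cutoff. We use the tree whose internal nodes are the prefixes of this list. The types in a prefix consider no product outside it. Whether a later type considers a product in the prefix depends only on the brand of the product. So, the width is at most $b$, and part (a) follows.

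For part (b), we use a counting argument, as in Allen et al. (2009). A matrix with a tree of width $w$ is determined by the tree, the kind of each leaf, the inclusions between the classes of Section 3, and the entries between the classes of siblings. For fixed $w$, there are thus $2^{O(h)}$ such matrices with $h$ elements, up to permuting rows and columns.

Let $\pi$ be a permutation of $\{1,\dots,n\}$. Take two brands with $n$ products each, and let type $i$ consider the $i$ cheapest products of the first brand and the $\pi(i)$ cheapest of the second. These sets are intervals if we list the first brand by decreasing price and then the second by increasing price. The matrix determines $\pi$ once we know which columns belong to the first brand. So, there are at least $n!/4^n$ inequivalent matrices with $3n$ elements, and their rank-width is unbounded.

For two attributes, take $n$ products and let the $2n$ types consider the prefixes of the identity order and of the order $\pi$. The matrix determines $\pi$ once we know which rows belong to the first order, so the same count applies. Both classes are recursively enumerable, and duplicating or deleting products and types preserves each screening rule. So, Theorem 1 gives the result. □

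## B Appendix: Proofs of Lemmas 5 and 6

*Proof of Lemma 5.* Suppose that $\Gamma_0$ has $h$ rows of vertices. We let $\Gamma$ be a long grid with heights $-h,\dots,h$. Its marked edges join heights $0$ and $1$ in $T$ columns, with $h$ other columns between consecutive ones.

We list the edges of $\Gamma_0$ from left to right: the vertical edges of its first column, the horizontal edges leaving this column, the vertical edges of its second column, and so on. We match them, in order, with the edges in $U$. We then draw $h$ disjoint paths through $\Gamma$ from left to right, numbered from the bottom. In a column with a marked edge, we place them as follows.

- If the edge is matched with a vertical edge between rows $i$ and $i+1$, then path $i'$ passes at height $i'-i$. So, the marked edge joins paths $i$ and $i+1$.
- If the edge is matched with a horizontal edge in row $i$, then path $i$ enters at height $0$, traverses the marked edge and leaves at height $1$. Path $i'$ passes at height $i'-i$ if $i'<i$ and at height $i'-i+1$ if $i'>i$.
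- If the edge is not in $U$, then path $i'$ passes at height $i'-h-1$. So, all paths avoid the edge.

In each of the $h$ columns between two marked edges, we move at most one path vertically to its next prescribed height. If some path is below its target, then we move the highest such path. Every path above it is at or above its own target, so it does not block the move. Otherwise, we move the lowest path that is above its target, if there is one, and the symmetric argument applies.

Deleting the traversed marked edges splits the paths into connected pieces, one for each vertex of $\Gamma_0$. Each edge in $U$ joins the two pieces corresponding to the ends of its matched edge. We fix all edges of the pieces and all marked edges outside $U$. The pieces and these marked edges are vertex-disjoint. So, the remaining words come from assignments that take an arbitrary constant value on each piece, and their restrictions to $U$ form $\mathrm{Cut}(\Gamma_0)$. □

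*Proof of Lemma 6.* We color each subsequence of length $3$ or $\ell$ by the set of patterns that the columns show on it. By Ramsey's theorem, we can pass to $8\ell+3$ rows on which both colorings are constant. If no triple shows $010$ or $101$, then every column is monotone and we are done. Otherwise, since the statement is unchanged by complementing the matrix, we may assume that every triple shows $010$.

Take the triple that leaves four gaps of $2\ell$ rows each, and a column that shows $010$ on it. Let $g_0,\dots,g_3$ be majority values of this column in the four gaps, and consider the sequence $g_0,0,g_1,1,g_2,0,g_3$. We claim that one of the three rows has a gap with the opposite majority value on each side of it.

If $g_0=1$, then the first row works unless $g_1=g_2=g_3=0$, in which case the second row works. If $g_0=0$, then the second row works unless $g_2=g_3=1$, in which case the third row works.

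Thus, the column contains $0^\ell10^\ell$ or $1^\ell01^\ell$ as a subsequence. The windows of length $\ell$ in this subsequence show all unit vectors or all of their complements. Since the coloring is constant, every subsequence of length $\ell$ shows all of these patterns. □

## C Appendix: Proof of Lemma 9

Index the groups by $\gamma=1,\dots,G$. Let $\mu_\gamma=G2^{G+1}+2^\gamma$ and $\mu^*=\sum_\gamma\mu_\gamma$. We claim that if nonnegative integers $n_\gamma$ satisfy $\sum_\gamma n_\gamma\mu_\gamma=\mu^*$, then they all equal one. Comparing magnitudes gives $\sum_\gamma n_\gamma=G$, so $\sum_\gamma n_\gamma2^\gamma=\sum_\gamma2^\gamma$. The right side has $G$ ones in binary, so it is not a sum of fewer than $G$ powers of two. If some $n_\gamma\ge2$, then merging two equal powers would give such a sum. The claim follows.

We write $k\sim\gamma$ if row $k$ has a one in the column of group $\gamma$. Let $d_\gamma\ge1$ be the number of such rows, and let

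$$b_\gamma=\frac{\mu_\gamma}{d_\gamma},\qquad D_k=\frac{M^7}{a_k}\sum_{\gamma:\,k\sim\gamma}b_\gamma=\Theta(M^7).$$

Each option $i=(\sigma_i,\pi_i,g_i)$ of group $\gamma$ becomes a product in the column of this group, with

$$v_i=2M+\sigma_i,\qquad r_iv_i=M^7b_\gamma+\pi_i,\qquad c_i=M^9d_\gamma r_iv_i+\sum_{k\sim\gamma}\omega_kD_k(\pi_i-a_k\sigma_i)+g_i.$$

These numbers are positive for large $M$, and $c_i=M^{16}\mu_\gamma+O(M^{10})$.

Each row $k$ gives two customer types. The first has no purchase weight $M^{18}$ and arrival weight $M^{27}$. The second has no purchase weight $D_k-2M\,|\{\gamma:k\sim\gamma\}|>0$ and arrival weight $\omega_kD_k^2$. We build one instance for each multiple $C$ of $1/M$ with $|C-M^{16}\mu^*|\le M^{11}$. These $O(M^{12})$ instances have structure $A$ and encoding length $O(M\log M)$.

Let $x$ be feasible in one of them, and suppose that it offers $n_\gamma$ products from group $\gamma$. The space limit implies that $\sum_\gamma n_\gamma=O(1)$, and then that $\sum_\gamma n_\gamma\mu_\gamma\le\mu^*$. The types of the first kind together yield

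$$M^9\sum_\gamma\sum_{i\in\gamma}d_\gamma r_iv_ix_i+O(1/M)=M^{16}\sum_\gamma n_\gamma\mu_\gamma+O(M^{10}).$$

The types of the second kind yield $O(M^{15})$. In particular, $z^*=O(M^{16})$. Let $B=\sum_k\omega_ka_kD_k^2\ge0$. If $x$ does not offer exactly one product per group, then the claim gives $\sum_\gamma n_\gamma\mu_\gamma\le\mu^*-1$, so

$$B+C-\mathrm{Rev}(x)\ge M^{16}-O(M^{15}).\tag{5}$$

If $x$ offers exactly one product per group, then the second type of row $k$ yields

$$\omega_kD_k^2\,\frac{a_kD_k+P_k}{D_k+S_k}=\omega_ka_kD_k^2+\omega_k(P_k-a_kS_k)\Big(D_k-S_k+\frac{S_k^2}{D_k+S_k}\Big).$$

Since $\omega_k$, $P_k$ and $S_k$ are $O(M)$, the last fraction contributes $O(M^{-3})$. Adding over all types and using the definition of $c_i$, we obtain

$$\mathrm{Rev}(x)=B+\sum_ic_ix_i-\Psi(x)+O(1/M).\tag{6}$$

Let $\Psi^*$ be the optimal value of the selection problem, which is an integer of magnitude $O(M^3)$. By (5) and (6), every feasible $x$ in every instance satisfies $B+C-\mathrm{Rev}(x)\ge\Psi^*-O(1/M)$.

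On the other hand, round the space consumption of an optimal selection up to a multiple of $1/M$. The result is one of our limits $C$, and (6) gives $B+C-z^*\le\Psi^*+O(1/M)$ in this instance.

With $\epsilon=M^{-17}$, an approximate solution $\hat x_C$ of the instance with limit $C$ is within $O(1/M)$ of its optimal expected revenue. Therefore,

$$\min_C\big\{B+C-\mathrm{Rev}(\hat x_C)\big\}=\Psi^*+O(1/M),$$

and rounding the left side to the nearest integer gives $\Psi^*$. □
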